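# Polynomial-time mean-square stabilization without an initial stabilizing gain for four classes of stochastic discrete-time linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration must start from a stabilizing gain. Scaling methods and linear matrix inequalities can supply one, but their complexity bounds involve the size of an unknown solution. This paper bounds that size from the data alone for systems with multiplicative noise. Consider a system with rational data of bit length $L$ whose best mean-square decay rate is at most $1-\varepsilon$. We prove that the logarithm of its optimal cost is polynomial in $L$ and $\log(1/\varepsilon)$ in each of four cases:

- there is one input;
- the noises are uncorrelated and enter through rank-one matrices;
- every input has its own actuator noise;
- a fixed number of inputs share one actuator noise, as under packet loss.

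In these cases, a gain whose decay rate is within $\varepsilon$ of the best can be computed in polynomially many bit operations, with no initial gain. When the margin $\varepsilon$ is available, the optimal regulator can also be approximated in polynomial time. An example with rank-two noises and many inputs, in which every stabilizing gain is exponentially long, shows that some restriction is necessary.

## 1. Introduction

Policy iteration (PI) solves the linear quadratic regulator problem once a stabilizing gain is known (Hewer, 1971). Much recent work aims to remove this prerequisite. Lamperski (2020) and Perdomo et al. (2021) increase a discount factor gradually. Pang et al. (2024) propose scaling policy iteration, which shrinks the system matrices and then restores them step by step. They point to systems with multiplicative noise as a setting where scaling should apply and deadbeat design does not directly extend. Stabilizing procedures for stochastic systems have since been developed by Zhang and Jia (2025) and Cao et al. (2026).

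A basic question is how much it costs to do without the initial gain. The iteration bound of Perdomo et al. (2021), for example, depends on the optimal cost, which is not known in advance. For deterministic systems, the controllability matrix gives an a priori estimate. Under multiplicative noise, controllability of the nominal system does not even imply stabilizability.

The linear matrix inequality (LMI) formulation (Boyd et al., 1994; Ait Rami and Zhou, 2000) does not answer the question. Polynomial-time guarantees for LMIs require bounds on the size and conditioning of a solution (Grötschel et al., 1988). General LMIs may have only exponentially long solutions (Porkolab and Khachiyan, 1997). They also encode problems about arithmetic circuits and games (Tarasov and Vyalyi, 2008; Bodirsky et al., 2024).

Two recent works are closest to ours. Jia et al. (2025) compute certified upper and lower bounds on the best mean-square decay rate. Lü and Wang (2026) obtain continuous-time gains that grow polynomially with a prescribed decay rate, with constants depending on the system. We are not aware of an earlier bound that is polynomial in the description length for the stochastic systems treated here.

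This paper makes three contributions. Firstly, for the four classes in Assumption 2 and under a stability margin $\varepsilon$, we bound the logarithm of the optimal cost by a polynomial in $L$ and $\log(1/\varepsilon)$ (Theorem 9). The numbers of states and noises are unrestricted, and in two of the classes so is the number of inputs. Secondly, for these classes we obtain a simple scaling algorithm with an a priori iteration bound (Theorem 10), and polynomial-time algorithms that approximate the best decay rate and the optimal regulator (Theorem 11). Thirdly, we show that rank one cannot be replaced by rank two when the number of inputs is unrestricted (Section 5).

The results concern exactly known rational data. We do not sett the case of a fixed number $m\ge2$ of noise-free actuators combined with noises of higher rank.

Section 2 formulates the problem. Section 3 proves the cost bound, and Section 4 develops the algorithms. Section 5 gives the example, and Section 6 concludes.

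**Notation.** We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|x|_P^2=x^TPx$. For a sequence, $\|y\|^2=\sum_k|y_k|^2$. Inequalities between symmetric matrices are in the semidefinite order. For a word $\omega=(j_1,\dots,j_d)$, put $A_\omega=A_{j_1}\cdots A_{j_d}$ and $|\omega|=d$. All projectors are orthogonal, and logarithms have base two.

## 2. Problem formulation and preliminaries

Consider the system

$$
x_{k+1}=\sum_{j=0}^N w_{j,k}(A_jx_k+B_ju_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}
$$

Here $w_{0,k}=1$. The vectors $(w_{1,k},\dots,w_{N,k})$ are independent and identically distributed, with zero mean and identity covariance. The matrices are rational, and $L$ is their total bit length, zero entries included. Write $G_j=[A_j\ B_j]$ and $y=(x,u)$.

For the feedback $u=-Kx$, define

$$
M_j=A_j-B_jK,\qquad \mathcal L_K(P)=\sum_jM_j^TPM_j,\qquad
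\rho_K=\lim_{k\to\infty}\Big(\sum_{|\omega|=k}\|M_\omega\|^2\Big)^{1/(2k)}.
$$

Then $\rho_K^2$ is the spectral radius of $\sum_jM_j\otimes M_j$, and $K$ is mean-square stabilizing exactly when $\rho_K<1$. The best decay rate is $r=\inf_K\rho_K$.

The system *at scale $s$* has matrices $sG_j$. It is stabilizable exactly when $sr<1$.

**Assumption 1.** We have $r\le1-\varepsilon$, where $\varepsilon\in\{1/2,1/4,1/8,\dots\}$.

**Assumption 2.** At least one of the following holds.

- (a) There is one input: $m=1$.
- (b) Each of $G_1,\dots,G_N$ has rank at most one.
- (c) For every $j$ and every input coordinate $l$, the matrix $[0\ \ B_je_le_l^T]$ lies in the span of $G_0,\dots,G_N$.
- (d) The number $m$ is fixed, and every $[0\ \ B_j]$ lies in that span.

**Remark 1.** Class (b) is the structured stochastic uncertainty model (Lu and Skelton, 2002; Elia, 2005). It includes random matrices $[A\ B]$ with independent entries, independent rows or independent columns.

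Classes (c) and (d) place no restriction on the plant's own noise. In any system (1), replace $u_l$ by $(1+\sigma_l\xi_l)u_l$, where $\sigma_l\ne0$ and the $\xi_l$ are new independent standardized noises. The products $w_j\xi_l$ then enter through the matrices $\sigma_l[0\ \ B_je_le_l^T]$, so (c) holds. One random factor common to all inputs gives the span condition in (d). Bernoulli packet loss (Schenato et al., 2007) is an example.

Rational variances are also covered, since a positive rational is a sum of polynomially many rational squares of polynomial length.

**Problem 1.** Given only the data of (1) and $\varepsilon$, compute a gain with $\rho_K\le r+\varepsilon$. Under Assumption 1, also approximate the regulator minimizing $\sum_k\mathbb E(x_k^TQx_k+u_k^TRu_k)$, where $Q,R>0$.

We use the following standard facts (see De Koning, 1982).

**Lemma 1.** A gain $K$ is stabilizing if and only if $\mathcal L_K(P)<P$ for some $P>0$. Its cost matrix is then $(I-\mathcal L_K)^{-1}(Q+K^TRK)$. If $r<1$, the optimal cost matrix $P^*$ satisfies

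$$
|x|_{P^*}^2=\min_u\Big(|x|_Q^2+|u|_R^2+\sum_j|G_jy|_{P^*}^2\Big).
$$

The minimizing gain $K^*$ is stabilizing and optimal.

Put $\ell=L+\log(1/\varepsilon)$. A quantity is *moderate* if it is at most $2^{\ell^c}$. Rational data are *short* if their bit length is at most $\ell^c$. The exponent $c$ is an absolute constant, except that in class (d) it may depend on $m$. The letters $C,C',C_1,\dots$ denote moderate constants that are at least one, and $C$ may change between occurrences.

By Cramer's rule, a solvable linear system with short data has a short solution. By the characteristic polynomial, the nonzero eigenvalues of a short positive semidefinite matrix are at least $1/C$.

**Lemma 2.**

(i) If the eigenvalues of a $d\times d$ matrix $T$ have distance at least $\eta$ from $1$, then $\|(I-T)^{-1}\|\le(1+\|T\|)^{d-1}\eta^{-d}$.

(ii) Given $d$ real numbers, every interval of length $\varepsilon/4$ contains a point at distance at least $\varepsilon/(8d+8)$ from all of them.

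**Proof.** For (i), the product of the singular values of $I-T$ is at least $\eta^d$, and each is at most $1+\|T\|$. For (ii), the excluded intervals have total length less than $\varepsilon/4$. ∎

For a subspace $U\subset\mathbb R^m$, let $\mathcal C(U)$ be the smallest subspace that contains every $B_jU$ and is invariant under every $A_j$. If $Y$ projects onto $U$, then $\mathcal C(U)$ is the range of

$$
\mathcal G(Y)=\sum_{|\omega|<n}\sum_jA_\omega B_jYB_j^TA_\omega^T. \tag{2}
$$

The linear map $\mathcal G$ has short coefficients, because it is obtained by iterating $X\mapsto\sum_jA_jXA_j^T$ fewer than $n$ times.

## 3. A priori bounds on the optimal cost

Throughout this section, Assumption 1 holds, $Q=I$, $R=I$ and $P=P^*$. With $g(y)=\sum_j|G_jy|_P^2$, Lemma 1 gives

$$
|x|_P^2\le|y|^2+g(y)\qquad\text{for all }y=(x,u), \tag{3}
$$

with equality at the optimal input.

### 3.1. Single-input systems

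The following lemma shows that a very large gain must destabilize the system. Its proof substitutes shift matrices for the noises, a device familiar from noncommutative identity testing (Forbes and Shpilka, 2013).

**Lemma 3.** Let $m=1$. If $\rho_K\le1$ and $K$ vanishes on $\mathcal C(\mathbb R)^\perp$, then $\|K\|$ is moderate.

**Proof.** Put $\nu=N+1$. For $\omega=(j_1,\dots,j_e)$ with $e\ge1$, define

$$
\kappa_\omega=KA_{j_1}\cdots A_{j_{e-1}}B_{j_e},\qquad \mu_e=\max_{|\omega|=e}|\kappa_\omega|.
$$

Set $\mu_0=1$ and $\mu=\max_{0\le e\le n}\mu_e$. The vectors $A_\omega B_j$ with $|\omega|<n$ contain a short basis of $\mathcal C(\mathbb R)$. We can therefore fix a moderate $C$ such that

$$
\|A_j\|\le C,\qquad \|K\|\le C\mu,\qquad \mu_e\le C^e\mu\quad(e\ge1).
$$

It suffices to bound $\mu$.

*Step 1: a determinant without zeros.* For complex square matrices $Z_j$ of a common size with $\|Z_j\|\le1$, put

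$$
f(\zeta)=I+\sum_{e\ge1}\zeta^ef_e,\qquad f_e=\sum_{|\omega|=e}\kappa_\omega Z_\omega.
$$

For $|\zeta|<1/(\nu C)$, the determinant formula for a low-rank update gives

$$
\det\Big(I-\zeta\sum_jM_j\otimes Z_j\Big)=\det\Big(I-\zeta\sum_jA_j\otimes Z_j\Big)\det f(\zeta).
$$

Expanding powers and applying Cauchy–Schwarz shows that $\sum_jM_j\otimes Z_j$ has spectral radius at most $\sqrt\nu\,\rho_K$. Hence $\det f$ has no zero in this disc.

*Step 2: a dominant degree.* Let

$$
\tau^{-1}=2(n+2)(\nu C)^{n+1}\nu^{n^2}.
$$

The smallest maximizer of $\mu_et^e$ over $0\le e\le n$ is monotone in $t$. It therefore takes the same value $d$ at two consecutive points among $1,\tau^2,\dots,\tau^{2n+2}$. Let $t$ be their geometric mean, so that $\tau^{2n+1}\le t\le\tau$.

Comparison at those two points gives $\mu_et^e\le\tau\mu_dt^d$ for $e\le n$, $e\ne d$. In particular, $\mu t^n\le\mu_dt^d$. For $e>n$, it follows that $\mu_et^e\le C^e\tau^{e-n}\mu_dt^d$. Summing yields

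$$
\sum_{e\ne d}\nu^e\mu_et^e\le\tfrac12\nu^{-n^2}\mu_dt^d. \tag{4}
$$

*Step 3: the dominant degree is zero.* Suppose $d\ge1$. Let $Z_j$ be the $d\times d$ cyclic shift with entry $z_{j,i}$ in position $(i,i+1)$, where $|z_{j,i}|=1$ and positions are read modulo $d$. Then $f_d$ is diagonal, with entries

$$
\varphi_i(z)=\sum_{|\omega|=d}\kappa_\omega\,z_{j_1,i}\,z_{j_2,i+1}\cdots z_{j_d,i+d-1}.
$$

Each $\varphi_i$ is affine in every variable, and distinct words give distinct monomials. By Jensen's formula, the mean of $\log|a+bz|$ on the unit circle is $\log\max(|a|,|b|)$. Applying this one variable at a time shows that the mean of $\log|\varphi_i|$ on the torus is at least $\log\mu_d$.

Thus some $z$ satisfies $\prod_i|\varphi_i(z)|\ge\mu_d^d$. Each factor is at most $\nu^d\mu_d$, so each is at least $\nu^{-n^2}\mu_d$.

For this choice, (4) gives $f(\zeta)=\zeta^df_d(I+\Delta(\zeta))$ with $\|\Delta(\zeta)\|\le1/2$ on $|\zeta|=t$. By the argument principle, $\det f$ has $d^2$ zeros inside this circle. This contradicts Step 1.

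Hence $d=0$, and $\mu\le t^{-n}\le\tau^{-n(2n+1)}$ is moderate. ∎

### 3.2. Rank-one noises

In class (b), write $G_j=v_jh_j$ for $j\ge1$, with a short column $v_j$ and a short row $h_j$. We first show that a nominal trajectory can be replaced by one of controlled size without changing selected outputs.

**Lemma 4.** For every $S\subset\{1,\dots,N\}$, there is a scale $s\in[1+\varepsilon/4,1+\varepsilon/2]$ with the following property. Let $y$ be a square-summable trajectory of $x_{k+1}=sG_0y_k$, and put $z_j=(h_jy_k)_k$. Then there is such a trajectory $y'$ with the same initial state, the same $z_j$ for $j\in S$, and

$$
\|y'\|^2\le C\Big(|x_0|^2+\sum_{j\in S}\|z_j\|^2\Big). \tag{5}
$$

The constant $C$ does not depend on $S$ or $y$.

**Proof.** Let $\mathbf M(\zeta)$ be the pencil obtained by stacking $[I\ 0]-\zeta G_0$ and the rows $h_j$, $j\in S$. In terms of generating functions,

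$$
\mathbf M(s\zeta)y(\zeta)=\big(x_0,(z_j(\zeta))_{j\in S}\big).
$$

Let $d(\zeta)$ be a nonzero minor of $\mathbf M$ of the largest possible order. We claim that there are short polynomial matrices $\mathbf J,\mathbf W$ satisfying

$$
\mathbf M\mathbf J=\mathbf M,\qquad \mathbf W\mathbf M=d\,\mathbf J. \tag{6}
$$

Use the Kronecker canonical form (Gantmacher, 1959, Chapter XII), which is reached by constant transformations. Its wide blocks have polynomial right inverses, and its tall blocks have polynomial left inverses. The determinant of its regular part divides $d$.

Combining these inverses with the inverse of the regular part gives $\mathbf M^-$ such that $\mathbf M\mathbf M^-\mathbf M=\mathbf M$. Both $\mathbf J=\mathbf M^-\mathbf M$ and $\mathbf W=d\,\mathbf M^-$ are polynomial, of degree $O(n+m)$, and they solve (6). With this degree bound, (6) is a linear system with short data. It therefore has a short solution, proving the claim.

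Set $y'(\zeta)=\mathbf J(s\zeta)y(\zeta)$. This sequence is square summable. By (6), it is a trajectory with the required initial state and outputs, and

$$
d(s\zeta)y'(\zeta)=\mathbf W(s\zeta)\big(x_0,(z_j(\zeta))_{j\in S}\big).
$$

By Lemma 2(ii), choose $s$ away from the moduli of the roots of $d$. Since $d$ is short, $|d(s\zeta)|\ge1/C$ on the unit circle. Parseval's identity gives (5). ∎

The next proof splits the noise channels at a large gap in their costs. Similar splittings of weights are used in linear programming (Vavasis and Ye, 1996).

**Lemma 5.** In class (b), $\|P\|$ is moderate.

**Proof.** Put $p_j=|v_j|_P^2$, and let $\Gamma\ge2$ be a moderate constant to be chosen. One of the $N+1$ intervals $(\Gamma^i,\Gamma^{i+1}]$, $0\le i\le N$, contains no $p_j$. Call it $(\theta,\Gamma\theta]$, and put $S=\{j:p_j>\Gamma\theta\}$.

Take $s$ from Lemma 4. Since $sr<1$, some gain $K$ stabilizes the system at scale $s$. We need no bound on this gain. Let $X>0$ solve $X=I+s^2\mathcal L_K(X)$, and put $q_j=|v_j|_X^2$.

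Consider the nominal trajectory $x_{k+1}=sM_0x_k$ with $u_k=-Kx_k$. Summing the equation for $X$ along it shows that it is square summable and that

$$
|x_0|_X^2\ge|x_0|^2+s^2\sum_{j\in S}q_j\|z_j\|^2. \tag{7}
$$

Now sum (3) along the replacement trajectory $y'$ from Lemma 4. We have $|G_0y'_k|_P\le|x'_{k+1}|_P$, and $p_j\le\theta$ for $j\notin S$. Hence

$$
\begin{aligned}
|x_0|_P^2&\le C\theta\|y'\|^2+\sum_{j\in S}p_j\|z_j\|^2\\
&\le C_1\theta|x_0|^2+(1+C_1/\Gamma)\sum_{j\in S}p_j\|z_j\|^2,
\end{aligned} \tag{8}
$$

where $C_1$ is independent of $\Gamma$.

Suppose $S$ is nonempty. Choose $i\in S$ maximizing $p_i/q_i$, and take $x_0=v_i$. Since $\theta<p_i/\Gamma$, (8) gives

$$
(1-C_2/\Gamma)p_i\le(1+C_2/\Gamma)\sum_{j\in S}p_j\|z_j\|^2,
$$

with $C_2$ independent of $\Gamma$ and $S$. Choose $\Gamma=16C_2/\varepsilon$. The ratio of the two prefactors is then at most $1+\varepsilon/4\le s^2$. Using (7),

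$$
p_i\le s^2\sum_{j\in S}p_j\|z_j\|^2\le\frac{p_i}{q_i}\,s^2\sum_{j\in S}q_j\|z_j\|^2<p_i.
$$

This is impossible. Thus $S$ is empty, and (8) gives $\|P\|\le C_1\Gamma^N$. ∎

### 3.3. Noisy actuators

The first lemma of this subsection does not require Assumption 2.

**Lemma 6.** There is a moderate $\Gamma$ with the following property. Let $U\subset\mathbb R^m$ be any subspace and let $\theta\ge1$. Suppose that

$$
|x|_P^2\le\theta|x|^2\quad\text{for }x\in\mathcal C(U),\qquad
g(x,u)\ge\Gamma\theta|u|^2\quad\text{for all }x\text{ and all }u\perp U.
$$

Then $\|P\|\le\Gamma\theta$.

**Proof.** Let $\Pi$ project onto $\mathcal C(U)^\perp$, and put $\bar A_j=\Pi A_j\Pi$. As $s$ ranges over $[1+\varepsilon/4,1+\varepsilon/2]$, the number $s^{-2}$ ranges over an interval of length at least $\varepsilon/4$. By Lemma 2, we can choose $s$ so that

$$
X-s^2\sum_j\bar A_j^TX\bar A_j=I
$$

has a symmetric solution of moderate norm. This solution may be indefinite.

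Take a stabilized stochastic trajectory at scale $s$, starting from $x_0\in\mathcal C(U)^\perp$. Let $\bar x_k=\Pi x_k$, let $\bar u_k$ be the projection of $u_k$ onto $U^\perp$, and put $\bar y_k=(\bar x_k,\bar u_k)$. The definition of $\mathcal C(U)$ gives

$$
\bar x_{k+1}=s\sum_jw_{j,k}\Pi G_j\bar y_k.
$$

The equation for $X$ and Young's inequality imply

$$
\mathbb E\big(\bar x_k^TX\bar x_k-\bar x_{k+1}^TX\bar x_{k+1}\big)\ge\tfrac12\mathbb E|\bar x_k|^2-C\,\mathbb E|\bar u_k|^2.
$$

Summing over $k$,

$$
\mathbb E\|\bar y\|^2\le C\big(|x_0|^2+\mathbb E\|\bar u\|^2\big). \tag{9}
$$

Put $\bar g(y)=\sum_j|\Pi G_jy|_P^2$. The first hypothesis gives $|G_jy|_P\le|\Pi G_jy|_P+\sqrt\theta\,|G_jy|$, and therefore $g(y)\le s\bar g(y)+C\theta|y|^2$. Writing $g=sg-(s-1)g$ and using the second hypothesis, we obtain

$$
g(\bar y_k)\le s^2\bar g(\bar y_k)+C\theta|\bar y_k|^2-\tfrac\varepsilon4\Gamma\theta|\bar u_k|^2.
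$$

Insert this into (3). Since $\mathbb E\,s^2\bar g(\bar y_k)=\mathbb E|\bar x_{k+1}|_P^2$, summation and (9) yield

$$
|x_0|_P^2\le C_1\theta|x_0|^2+\big(C_1-\tfrac\varepsilon4\Gamma\big)\theta\,\mathbb E\|\bar u\|^2.
$$

Here $C_1$ is independent of $\Gamma$, $U$ and $\theta$. Take $\Gamma=4C_1/\varepsilon$. The form $P$ is then bounded by $C_1\theta$ on $\mathcal C(U)^\perp$ and by $\theta$ on $\mathcal C(U)$. Hence $\|P\|\le(C_1+1)\theta\le\Gamma\theta$. ∎

In class (d), the relevant subspace $U$ need not be rational, and its Gramian (2) may be arbitrarily ill conditioned. We therefore move it to a nearby subspace whose Gramian is well conditioned compared with the distance moved.

**Lemma 7.** Fix $m$, and let $0<\eta\le1/2$ with $1/\eta$ moderate. For every $m\times m$ projector $Y_0$, there are a projector $Y$ and a number $\delta\in(0,1]$ such that $1/\delta$ is moderate, $\|Y-Y_0\|\le\eta\delta$, and every nonzero eigenvalue of $\mathcal G(Y)$ is at least $\delta$.

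**Proof.** Divide $\mathcal G$ by a moderate integer so that $\operatorname{tr}\mathcal G(Y)\le1$ for all projectors. Let $f_j(Y)$ be the $j$th elementary symmetric function of the eigenvalues of $\mathcal G(Y)$, with $f_0=1$ and $f_{n+1}=0$. These are short polynomials of degree at most $n$ in the $q=m^2$ entries of $Y$.

There is a number $D\ge2$, polynomial in $L$ for fixed $m$, with two properties.

1. If $j\ge1$, $t\ge1$ and $f_j(Y_0)\le2^{-Dt}$, then some projector $Y$ satisfies $f_j(Y)=0$ and $\|Y-Y_0\|\le2^{-t}$.
2. Any $q+1$ of the $f_j$ satisfy a nonzero integer polynomial relation of degree at most $D$ in each argument, whose coefficients have absolute sum at most $2^D$.

For property 1, it suffices to treat integer $t$ and then double $D$. The projectors with $f_j=0$ form a nonempty compact set, since $Y=0$ is one. Consider the projectors at Frobenius distance at least $2^{-t}$ from this set. If there are any, $f_j$ has a positive minimum on them.

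The set of values of $f_j$ there is defined by a first-order formula with $O(q)$ variables. Quantifier elimination with a fixed number of variables increases degrees and coefficient lengths by at most a factor polynomial in the input degree (Basu et al., 2006, Theorem 14.16). The minimum is thus a nonzero root of an integer polynomial whose coefficients have at most $\operatorname{poly}(L)\,t$ bits. Cauchy's root bound proves property 1.

For property 2, form all monomials in the chosen polynomials with exponents at most $D_0=((q+1)n)^q$. There are $(D_0+1)^{q+1}$ of them. They lie in a space of the smaller dimension at most $((q+1)nD_0+1)^q$, so they satisfy a short linear relation.

Put $a_j=-\log f_j(Y_0)\in[0,\infty]$. Choose $\beta\ge1$, polynomial in $\ell$, such that $2^{\beta-1}$ exceeds both $1/\eta$ and the Lipschitz constants of all $f_j$ on the unit ball. Let $k$ be the first index such that

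$$
a_{k+1}\ge D(a_k+\beta). \tag{10}
$$

Since $a_0=0$ and $a_{n+1}=\infty$, this index exists and $a_k$ is finite.

We next bound $a_k$. Define $T_0=D$ and $T_{i+1}=T_i+D^2(T_i+\beta)$, and suppose $a_k>T_q$. For $0\le i\le q$, let $j_i\le k$ be the first index with $a_{j_i}>T_i$. The minimality of $k$ gives $a_{j_i}<D(T_i+\beta)$. Consequently,

$$
a_{j_i}>D+D\sum_{i'<i}a_{j_{i'}}. \tag{11}
$$

Apply property 2 to $f_{j_0},\dots,f_{j_q}$. Select the lexicographically smallest monomial in the relation, comparing the exponent of $f_{j_q}$ first and continuing downwards. By (11), its value at $Y_0$ exceeds that of every other monomial in the relation by a factor greater than $2^D$. The relation cannot vanish, a contradiction. Hence $a_k\le T_q$, which is polynomial in $\ell$.

Set $\delta=f_k(Y_0)/2$. By (10) and property 1, there is a projector $Y$ with $f_{k+1}(Y)=0$ and

$$
\|Y-Y_0\|\le2^{-\beta}f_k(Y_0)\le\eta\delta.
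$$

The Lipschitz bound gives $f_k(Y)\ge\delta$. Thus $\mathcal G(Y)$ has exactly $k$ nonzero eigenvalues. Each is at most one and their product is at least $\delta$, so each is at least $\delta$. ∎

**Lemma 8.** In classes (c) and (d), $\|P\|$ is moderate.

**Proof.** Put $H=\sum_jB_j^TPB_j$. In both classes, every $[0\ B_j]$, and hence every $[A_j\ 0]$, is a short linear combination of the $G_i$. Cauchy–Schwarz gives

$$
\sum_j|A_jx|_P^2+u^THu\le Cg(x,u). \tag{12}
$$

Evaluating at the optimal input yields $\sum_jA_j^TPA_j\le CP$. Iterating this inequality in (2), we obtain

$$
\operatorname{tr}(P\mathcal G(Y))\le C\operatorname{tr}(HY) \tag{13}
$$

for every projector $Y$. Also, if $Y$ projects onto $U$ and the nonzero eigenvalues of $\mathcal G(Y)$ are at least $\delta$, then

$$
|x|_P^2\le\delta^{-1}\operatorname{tr}(P\mathcal G(Y))\,|x|^2\qquad\text{for }x\in\mathcal C(U). \tag{14}
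$$

Let $\Gamma$ be the constant of Lemma 6.

**Case 1: class (c).** Here the span condition also gives $\sum_lH_{ll}u_l^2\le C_1g(x,u)$. For any $\Lambda\ge2$, there is $\tau\in\{1,\Lambda,\dots,\Lambda^m\}$ such that no $H_{ll}$ lies in $(\tau,\Lambda\tau]$.

Let $U$ be spanned by the coordinates with $H_{ll}\le\tau$. Its Gramian is short. By (13) and (14), the first hypothesis of Lemma 6 holds with $\theta=C_2\tau$, where $C_2$ is independent of $\Lambda$. The second holds if $\Lambda=C_1C_2\Gamma$. Therefore $\|P\|\le\Gamma C_2\Lambda^m$, which is moderate.

**Case 2: class (d).** Put $\kappa=\|P\|$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $H$, and set $\lambda_{m+1}=0$. We prove successively that

$$
\kappa\le C_i(1+\lambda_i),\qquad i=1,\dots,m+1. \tag{15}
$$

Let $0\le i\le m$, and assume (15) at $i$ when $i\ge1$. If $i\ge1$ and $\lambda_i\le1$, then $\kappa$ is already moderate. We may therefore assume that $\lambda_i\ge\kappa/(2C_i)$ when $i\ge1$.

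Let $Y_0$ project onto the span of the eigenvectors numbered $i+1,\dots,m$. Apply Lemma 7, with $\eta$ to be chosen, and let $U$ be the range of the resulting $Y$. By (13) and the linearity of $\mathcal G$,

$$
\operatorname{tr}(P\mathcal G(Y))\le C(\lambda_{i+1}+\kappa\eta\delta).
$$

By (14), the first hypothesis of Lemma 6 holds with

$$
\theta=C\big((1+\lambda_{i+1})/\delta+\kappa\eta\big).
$$

For $u\perp U$, we have $|Y_0u|\le|u|/2$. If $i=0$, this forces $u=0$. Otherwise it gives $u^THu\ge\frac34\lambda_i|u|^2$. In either case, (12) implies $g(x,u)\ge\kappa|u|^2/C'$.

If $\kappa/C'\ge\Gamma\theta$, Lemma 6 gives $\kappa\le\Gamma\theta$. Hence in all cases

$$
\kappa\le C'\Gamma\theta\le C''\big((1+\lambda_{i+1})/\delta+\kappa\eta\big),
$$

where $C''$ is independent of $\eta$. Choosing $\eta=1/(2C'')$ proves (15) at $i+1$.

There are only $m+1$ steps, so all constants remain moderate. The last step bounds $\kappa$. ∎

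### 3.4. Synthesis of the bounds

**Theorem 9.** Under Assumptions 1 and 2, the optimal cost matrix for $Q=I$ and $R=I$ satisfies

$$
\log\|P^*\|\le\big(L+\log(1/\varepsilon)\big)^c.
$$

The exponent $c$ is absolute in classes (a), (b) and (c). In class (d), it depends only on $m$.

**Proof.** Lemmas 5 and 8 cover classes (b), (c) and (d).

In class (a), choose $K$ with $\rho_K\le1-\varepsilon/2$. Replace it by $K\Pi$, where $\Pi$ projects onto $\mathcal C(\mathbb R)$. All closed-loop matrices are block triangular with respect to this subspace, and their diagonal blocks do not change. Thus $\rho_K$ does not change.

Lemma 3 now shows that $\|K\|$ is moderate. By Lemma 2(i), its cost matrix $(I-\mathcal L_K)^{-1}(I+K^TK)$ has moderate norm. This matrix dominates $P^*$. ∎

**Remark 2.** The optimal cost increases with the scale. Theorem 9 therefore bounds it along the whole path $0<s\le1$ followed by a scaling method. Since $\|K^*\|^2\le\|P^*\|$, it also bounds the optimal gains on that path.

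## 4. Algorithm design

All four classes are preserved by scaling, so Theorem 9 applies to the scaled systems used below.

### 4.1. Stabilization by scaling beyond one

Algorithm 1 uses the scaled gain update of Pang et al. (2024) inside value iteration, at a fixed scale slightly larger than one.

> **Algorithm 1. Scaled value iteration**
>
> **Initialize:** $s=1+\varepsilon/2$ and $P_0=I$.
>
> For $i=0,1,2,\dots$:
>
> 1. Set $K_i=\big(s^{-2}I+\sum_jB_j^TP_iB_j\big)^{-1}\sum_jB_j^TP_iA_j$.
> 2. Set $P_{i+1}=I+K_i^TK_i+s^2\mathcal L_{K_i}(P_i)$.
> 3. If $P_{i+1}\le s^2P_i$, return $K_i$.

**Theorem 10.** Under Assumptions 1 and 2, Algorithm 1, run in exact arithmetic, returns a stabilizing gain within $\ell^c/\varepsilon$ iterations. The exponent $c$ depends on $m$ only in class (d).

**Proof.** The stopping test implies $\mathcal L_{K_i}(P_i)<P_i$, so a returned gain is stabilizing.

Let $P(s)$ be the optimal cost matrix at scale $s$. Since $sr\le1-\varepsilon/2$, its norm is moderate by Theorem 9. Monotonicity of the Bellman map gives $I\le P_i\le P_{i+1}\le P(s)$.

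Whenever the test fails, all eigenvalues of $P_i^{-1}P_{i+1}$ are at least one and one exceeds $s^2$. Thus $\det P_{i+1}>s^2\det P_i$. There are at most $n\log\|P(s)\|/(2\log s)$ such iterations. ∎

### 4.2. Polynomial bit complexity

To obtain a running time polynomial in $\log(1/\varepsilon)$, we use the ellipsoid method (Grötschel et al., 1988) in two standard forms. Both concern a closed set defined by a rational LMI inside a given ball.

- The method finds a feasible rational point, or certifies that the set contains no ball of a prescribed radius.
- Given a ball inside the set, it finds a feasible rational point that maximizes a linear function to a prescribed accuracy.

The time is polynomial in the data length and in the bit lengths of the radii and the accuracy.

**Theorem 11.** Let Assumption 2 hold.

(i) For every $\varepsilon\in\{1/2,1/4,\dots\}$, one can compute a rational gain $K$ and a rational number $\lambda$ with

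$$
r\le\rho_K<\lambda\le r+\varepsilon
$$

in a number of bit operations polynomial in $L$ and $\log(1/\varepsilon)$. Assumption 1 is not needed.

(ii) Under Assumption 1, for rational $Q,R>0$ and $\delta\in\{1/2,1/4,\dots\}$, one can compute $P^*$ and $K^*$ to accuracy $\delta$. The time is polynomial in $L$, the bit lengths of $Q$ and $R$, $\log(1/\varepsilon)$ and $\log(1/\delta)$.

In class (d), the degrees of these polynomials may depend on $m$.

**Proof.** (i) For a short rational $\lambda>0$, consider the standard LMI

$$
\begin{bmatrix}X&V^T\\V&I_{N+1}\otimes X\end{bmatrix}>0,\qquad
V=\frac1\lambda\begin{bmatrix}A_0X-B_0F\\\vdots\\A_NX-B_NF\end{bmatrix}. \tag{16}
$$

With $P=X^{-1}$ and $K=FX^{-1}$, its Schur complement is $X(P-\lambda^{-2}\mathcal L_K(P))X$. Every solution therefore gives $\rho_K<\lambda$.

Suppose $r\le\lambda-\varepsilon/2$. Apply Theorem 9 at scale $1/\lambda$, and let $P,K$ be the optimal pair there. Put $X=P^{-1}$ and $F=KX$. Then $X$, $X^{-1}$ and $F$ have moderate norms, and the Schur complement is at least $X^2$. The matrix in (16) is consequently at least $I/C$.

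Replace the strict inequality in (16) by the requirement that the matrix be at least $I/(2C)$. The resulting set contains a ball of inverse moderate radius inside a ball of moderate radius. For any given $\lambda$, the ellipsoid method thus either returns a gain with $\rho_K<\lambda$ or correctly concludes that $r>\lambda-\varepsilon/2$.

Bisect in $\lambda$, starting from zero and from a moderate strict upper bound on the rate of the zero gain. Stop when the interval has length at most $\varepsilon/2$. Its upper endpoint and the associated gain satisfy the claim.

(ii) Include the bit lengths of $Q$ and $R$ in $L$. Theorem 9 shows that $\|P^*\|$ is moderate. Consider all $P\ge0$ satisfying

$$
\begin{bmatrix}Q-P&0\\0&R\end{bmatrix}+\sum_jG_j^TPG_j\ge0.
$$

This set contains $P^*$ and every $P$ with $0\le P\le Q$. Testing the inequality on $(x,-K^*x)$ gives $P\le Q+K^{*T}RK^*+\mathcal L_{K^*}(P)$. Iterating shows that $P\le P^*$ for every feasible $P$.

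We therefore have both an inner and an outer ball. Maximizing the trace to accuracy $\delta'$ gives $\|P-P^*\|\le\delta'$. The gain

$$
\Big(R+\sum_jB_j^TPB_j\Big)^{-1}\sum_jB_j^TPA_j
$$

is then within $C\delta'$ of $K^*$. Take $\delta'=\delta/C$. ∎

## 5. An example outside the four classes

This section shows analytically that Assumption 2 cannot simply be dropped. The construction uses repeated squaring, as in Khachiyan's example for general LMIs (see Porkolab and Khachiyan, 1997).

Let $m\ge2$ and $q=m-1$. The inputs are $u_0,\dots,u_q$. The $2m+1$ states are $z$ and the pairs $(\xi_i,\eta_i)$, $0\le i\le q$. With a superscript $+$ denoting the next time step, set

$$
\begin{aligned}
z^+&=2\eta_0-\xi_0,\\
(\xi_{i-1},\eta_{i-1})^+&=2(\xi_i,u_i)+2w_i(u_i,\eta_i),\qquad 1\le i\le q,\\
(\xi_q,\eta_q)^+&=2(u_0,z).
\end{aligned} \tag{17}
$$

All coefficients lie in $\{-1,0,2\}$, and every noise matrix has rank two.

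**Theorem 12.** System (17) has $r=0$, but $\|P^*\|\ge2^{2^m-1}$ for $Q=I$ and $R=I$. Every rational stabilizing gain has bit length $2^{\Omega(m)}$.

**Proof.** Put $a_i=2^{-2^i}$ and $e_i=\eta_i-a_i\xi_i$.

Under the feedback $u_i=a_{i-1}\xi_i$ for $i\ge1$ and $u_0=z/a_q$, we have

$$
e_q^+=0,\qquad e_{i-1}^+=2w_ie_i,\qquad z^+=2e_0.
$$

Thus all $e_i$, and then $z$, vanish after a bounded number of steps. The states $\xi_q,\dots,\xi_0$ then vanish in turn. Hence $r=0$.

For arbitrary inputs, the identity $a_i=a_{i-1}^2$ gives

$$
e_i=(\eta_i-a_{i-1}u_i)+a_{i-1}(u_i-a_{i-1}\xi_i).
$$

Conditionally on the current state and input, it follows that

$$
\mathbb E(e_{i-1}^+)^2=4(u_i-a_{i-1}\xi_i)^2+4(\eta_i-a_{i-1}u_i)^2\ge2e_i^2.
$$

Also, $(e_q^+)^2=4(z-a_qu_0)^2\ge2z^2-4a_q^2u_0^2$. The function $W=z^2+\sum_ie_i^2$ therefore satisfies

$$
\mathbb EW_{k+1}\ge2\,\mathbb EW_k-4a_q^2\,\mathbb Eu_{0,k}^2.
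$$

Start from $z=1$ with all other states zero. Under a stabilizing gain, $\mathbb EW_k\to0$. Dividing by $2^{k+1}$ and summing gives

$$
\sum_k\mathbb Eu_{0,k}^2\ge\frac1{2a_q^2}=2^{2^m-1}.
$$

This proves the cost bound.

Finally, the cost matrix of a stabilizing gain of bit length $b$ solves a nonsingular rational linear system of length polynomial in $m+b$. Its norm is therefore at most $2^{\operatorname{poly}(m+b)}$. Hence $b\ge2^{\Omega(m)}$. ∎

For example, with ten inputs and 21 states, the optimal cost from a unit initial state is at least $2^{1023}$, although the system admits deadbeat control.

## 6. Conclusion

For four classes of stochastic linear systems with rational data, the logarithm of the optimal cost is polynomial in the description length and in the logarithm of the inverse stability margin. For these classes, the initial gain required by policy iteration can be computed in time polynomial in the same two quantities. The best mean-square decay rate can also be approximated in polynomial time.

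System (17) shows that no algorithm writing its gain in binary can have such a guarantee for all systems with multiplicative noise. It remains open whether a fixed number $m\ge2$ of inputs suffices without actuator noise or a rank restriction. Guarantees based on finitely many noisy samples are another direction for further work.
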